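# The Complexity of Covering a Relation by Repairs for Functional Dependencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cardinality repair of a relation that violates functional dependencies keeps as many tuples as possible and discards the rest. We ask how many repairs are needed if every tuple is to be kept by one of them. The largest number $\omega$ of pairwise-conflicting tuples is a lower bound. We prove that for every fixed nontrivial schema the worst-case answer is $\Theta(\omega^s)$, where $s$ is an integer that can be read off the dependencies, and we attain this bound in polynomial time. Exactly $\omega$ repairs always suffice if and only if the schema is on the tractable side of the Livshits–Kimelfeld dichotomy. For every other schema, finding a minimum cover is NP-hard. Using the recent hardness theorem for 4-to-1 games, we show that $s$ also marks the limit of efficient algorithms: if $s\ge2$, then for every large constant $d$ it is NP-hard to tell whether $O(d)$ repairs suffice or $d^s$ are needed. In contrast, the corresponding exponent for the size of a single cardinality repair can be fractional, and comparing it with a given integer is undecidable.

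**Keywords:** Inconsistent Databases; Repairs; Functional Dependencies; Chromatic Number; Hardness of Approximation

## 1 Preliminaries

### 1.1 Relational Signatures and Instances

We work with one relation symbol, whose attributes form a finite set $U$. A *fact* $f$ assigns a constant to each attribute, and $f[X]$ is its restriction to $X\subseteq U$. An *instance* $I$ is a nonempty finite set of facts. The *$X$-values* of $I$ are the restrictions $f[X]$ with $f\in I$. For $X\subseteq Y$, a $Y$-value $v$ *extends* the $X$-value $v[X]$. We write $[n]$ for $\{1,\dots,n\}$.

### 1.2 Functional Dependencies

Two facts *violate* the functional dependency (FD) $X\to Y$ if they agree on $X$ but not on $Y$. A *schema* consists of $U$ and a set $\Delta$ of FDs, and we refer to it by $\Delta$. The schema is fixed in all statements about running time. Two facts *conflict* if they violate an FD of $\Delta$.

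The *closure* $X^+$ is the set of attributes $A$ such that $\Delta$ entails $X\to A$, and $X$ is *closed* if $X=X^+$. The *agree set* of two facts is the set of attributes on which they agree. Two facts conflict exactly when their agree set is not closed.

Following Guigues and Duquenne [8], a set $P$ is *pseudo-closed* if it is not closed and $Q^+\subseteq P$ for every pseudo-closed $Q\subsetneq P$. The FDs $P\to P^+$ form the *canonical basis* of $\Delta$. We need two standard properties.

**Lemma 1.**
1. *Two facts conflict if and only if they violate $P\to P^+$ for some pseudo-closed $P$.*
2. *If an intersection of closed and pseudo-closed sets is not closed, then it equals one of these pseudo-closed sets.*

*Proof.* Every non-closed set $W$ contains a pseudo-closed $Q$ with $Q^+\not\subseteq W$: either a proper subset has this property, or $W$ itself is pseudo-closed. This gives (1). For (2), let $W$ be the intersection. Some member $X$ of the family has $Q\subseteq X$ and $Q^+\not\subseteq X$. So $X$ is pseudo-closed and equals $Q$, and hence $W=X$. ∎

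### 1.3 Repairs

An instance is *consistent* if no two of its facts conflict. A *repair* of $I$ is a maximal consistent subset. A *cardinality repair*, or *C-repair*, is a repair of maximum size, and we denote this size by $\alpha(I)$.

Livshits and Kimelfeld [14] classified the complexity of finding a C-repair by means of three simplifications. We use the formulation of Livshits, Kimelfeld and Roy [15]. Write each FD with one attribute on the right. Each step removes a set $X$ of attributes from all FDs, and trivial FDs are always discarded.

- **Simplification 1.** $X=\{A\}$, where $A$ occurs in every left-hand side.
- **Simplification 2.** $X=\{A\}$, where $\emptyset\to A$ is in $\Delta$.
- **Simplification 3.** $X=X_1\cup X_2$, where $X_1,X_2$ are distinct left-hand sides, $X_1^+=X_2^+$, and every left-hand side contains $X_1$ or $X_2$.

We call $\Delta$ *simplifiable* if some sequence of steps leaves no FDs. Finding a C-repair takes polynomial time for simplifiable schemas and is NP-hard for all others [14, 15].

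A *repair cover* of $I$ is a set of repairs whose union is $I$. Let $\chi(I)$ be the minimum size of a repair cover, and let $\omega(I)$ be the maximum number of pairwise-conflicting facts in $I$. A consistent set extends greedily to a repair. Hence $\chi(I)$ is the least number of colors in a *proper coloring*, that is, one that gives conflicting facts different colors. Clearly $\chi(I)\ge\omega(I)$ and $\alpha(I)\ge|I|/\chi(I)$.

## 2 Main Result

Suppose that $I$ was merged from several sources, each of them consistent. Then $\chi(I)$ is the least number of sources that could have produced it, and pairwise-conflicting facts are the evident reason for needing many. We determine how far apart $\chi$ and $\omega$ can be for each schema. The answer is given by the following parameter.

**Definition 2.** The *width* of $\Delta$ is the maximum number of pseudo-closed sets that are pairwise incomparable under inclusion and have pairwise distinct closures.

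The width is computable from $\Delta$, is the same for equivalent schemas, and is zero only when $\Delta$ is trivial.

**Table 1.** The four basic hard schemas of [14], over $R(A,B,C)$.

| Schema | FDs | Pseudo-closed sets | Width |
|---|---|---|---|
| $\Delta_{\rm 2fd}$ | $AB\to C,\ C\to B$ | $AB,\ C$ | 2 |
| $\Delta_{\rm rl}$ | $A\to B,\ B\to C$ | $A,\ B$ | 2 |
| $\Delta_{\rm 2r}$ | $A\to C,\ B\to C$ | $A,\ B$ | 2 |
| $\Delta_{\rm tr}$ | $AB\to C,\ AC\to B,\ BC\to A$ | $AB,\ AC,\ BC$ | 1 |

**Example 3.** The schema $\{A_1\to A_2,\dots,A_k\to A_{k+1}\}$ has width $k$. The schema $\{A\to B,\ ABC\to DE,\ ABD\to CE,\ ABE\to CD\}$ has four pseudo-closed sets, namely its left-hand sides. The last three have the same closure, and each of them contains the first, so the width is 1.

**Theorem 4.** *Let $\Delta$ be a schema of width $s\ge1$.*

1. *There is a constant $K$ such that a repair cover of size at most $K\,\omega(I)^s$ can be computed in polynomial time. If no two pseudo-closed sets have the same closure, one can take $K=1$.*
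2. *For every $d\ge2$ there is an instance with $\omega(I)=d$ and $\chi(I)\ge d^s$.*
3. *For every fixed $d$ with $d^s>72d$, it is NP-hard to distinguish $\chi(I)\le72d$ from $\chi(I)\ge d^s$.*
4. *If $\Delta$ is simplifiable, then $\chi(I)=\omega(I)$ for all $I$, and a minimum repair cover can be computed in polynomial time. Otherwise, some instance has $\chi(I)>\omega(I)$, and deciding whether $\chi(I)\le3$ is NP-complete.*

Thus $O(\chi(I)^s)$ repairs can be found efficiently. If $s=1$, this is a constant-factor approximation. If $s\ge2$, no polynomial-time algorithm guarantees $o(\chi(I)^s)$ repairs unless $\mathrm P=\mathrm{NP}$. Part (3), and only that part, relies on the recent preprint of Fei, Minzer and Wang [6].

The bound $\chi\le\omega^{|\Delta|}$ follows from the product bound of Gyárfás [10], since the conflicts of a single FD form a perfect graph. Cames van Batenburg et al. [4] recently proved that the product bound is attained by unions of comparability graphs. Their result does not determine the bound for a given schema, where the FDs interact and the exponent can be much smaller than $|\Delta|$. Conflict graphs are also examples of set-defined graphs, whose $\chi$-boundedness is studied by Adenwalla et al. [1]. In propositional logic, the analogue of $\chi-1$ is the hitting-set inconsistency measure of Thimm [19]. We know of no earlier classification of the exponent for FDs, either extremal or computational.

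By Theorem 4, a C-repair always keeps at least $|I|/(K\omega(I)^s)$ facts. Section 6 shows that the best exponent in this guarantee behaves quite differently from the width.

## 3 Finding a Repair Cover

The algorithm assigns residue classes to values so that competing values get disjoint classes. A fact is then colored by a number that lies in the classes of all its values. This use of the Chinese remainder theorem is borrowed from Halton's low-discrepancy sequences [11].

A set is *essential* if it is the closure of a pseudo-closed set. Fix a different prime $q_C$ for each essential set $C$. Two distinct $C$-values are *rivals* if they agree on some pseudo-closed $P$ with $P^+=C$. By Lemma 1, conflicting facts have rival $C$-values for some essential $C$.

A *chain* is a sequence $\gamma=(P_1,\dots,P_l)$ of pseudo-closed sets with $P_1\subsetneq\dots\subsetneq P_l$. Note that $P_j^+\subseteq P_{j+1}$. Let $N$ be the number of nonempty chains.

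Let $\gamma$ be a chain that starts with $P$, and let $\gamma'$ be the rest of it. For a $P^+$-value $v$ and a $P$-value $p$, define recursively

$$V_\gamma(v)=\begin{cases}1&\text{if $\gamma'$ is empty,}\\ \max\{W_{\gamma'}(p') : p'\text{ extends }v\}&\text{otherwise,}\end{cases}\qquad W_\gamma(p)=\sum_{v\text{ extends }p}V_\gamma(v).$$

Here $p'$ ranges over the values of the first set of $\gamma'$. The *demand* of a value $v$ of an essential set $C$ is

$$D(v)=\max_{P:\,P^+=C}\ \ \min_{\gamma\text{ starts with }P}\ \frac{W_\gamma(v[P])}{V_\gamma(v)},$$

where $P$ ranges over pseudo-closed sets. Observe that $D(v)\ge1$.

**Algorithm** $\mathsf{FindCover}(\Delta,I)$

1. For each essential $C$ and each $C$-value $v$, let $M(v)$ be the least power of $q_C$ that exceeds $N\cdot D(v)$.
2. For each essential $C$, scan the $C$-values in nondecreasing order of $M$. Give $v$ a residue $a(v)$ modulo $M(v)$ such that $a(v)\not\equiv a(u)\pmod{M(u)}$ for every earlier rival $u$.
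3. Color each fact $f$ by the least $x\ge0$ such that $x\equiv a(f[C])\pmod{M(f[C])}$ for all essential $C$.
4. Extend each nonempty color class to a repair, and return these repairs.

## 4 Tractability Side

We first show that the algorithm succeeds, and then bound the number of colors. The first step is an inequality of Kraft's type.

**Lemma 5.** *Step 2 always finds a residue, and the coloring of Step 3 is proper.*

*Proof.* Let $P^+=C$, let $p$ be a $P$-value, and let $N_P$ be the number of chains that start with $P$. Summing over the $C$-values $u$ that extend $p$, we get

$$\sum_u\frac1{D(u)}\le\sum_u\ \sum_{\gamma\text{ starts with }P}\frac{V_\gamma(u)}{W_\gamma(p)}=N_P .$$

Since $\sum_PN_P=N$ and $M(u)>N\cdot D(u)$, the sum of $1/M(u)$ over all rivals $u$ of $v$ is less than 1. An earlier rival $u$ has $M(u)\mid M(v)$, so it excludes $M(v)/M(u)$ residues. Hence some residue remains.

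The moduli in Step 3 are coprime, so $x$ exists. Rivals have disjoint residue classes, so conflicting facts get different colors. ∎

**Lemma 6.** *If $\Delta$ has width $s$, then every fact $f\in I$ satisfies $\prod_C D(f[C])\le\omega(I)^s$, where $C$ ranges over the essential sets.*

*Proof.* We first claim that the facts with $P$-value $p$ include $W_\gamma(p)$ pairwise-conflicting facts. By induction on the length of $\gamma$, the facts with $P^+$-value $v$ include $V_\gamma(v)$ pairwise-conflicting facts. Facts taken from different extensions $v$ of $p$ violate $P\to P^+$, and the claim follows. In particular, $W_\gamma(p)\le\omega(I)$.

For each $C$, choose a pseudo-closed set that attains the maximum in $D(f[C])$. The chosen sets have distinct closures, so at most $s$ of them are pairwise incomparable. By Dilworth's theorem they split into at most $s$ chains.

Let $(P_1,\dots,P_l)$ be one of these chains, and put $\gamma_j=(P_j,\dots,P_l)$. Since $f[P_{j+1}]$ extends $f[P_j^+]$, we have $V_{\gamma_j}(f[P_j^+])\ge W_{\gamma_{j+1}}(f[P_{j+1}])$ for $j<l$. Therefore

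$$\prod_{j=1}^lD(f[P_j^+])\le\prod_{j=1}^l\frac{W_{\gamma_j}(f[P_j])}{V_{\gamma_j}(f[P_j^+])}\le W_{\gamma_1}(f[P_1])\le\omega(I).$$

Multiplying over the chains proves the lemma. ∎

**Lemma 7.** *If $\Delta$ is simplifiable, then a proper coloring with $\omega(I)$ colors can be computed in polynomial time.*

*Proof.* We use induction on the number of steps. With no FDs, one color suffices. Otherwise, let the first step remove $X$, and split $I$ into blocks by $X$-value. Inside a block, the conflicts are those of the simplified schema, so we can color each block $B$ with $\omega(B)$ colors.

For Simplification 1, different blocks have no conflicts, and they share their colors. For Simplification 2, any two facts from different blocks conflict. We use disjoint palettes, and the total is $\sum_B\omega(B)=\omega(I)$.

For Simplification 3, let $B_{xy}$ be the block with $X_1$-value $x$ and $X_2$-value $y$. Facts from different blocks conflict exactly when the blocks share $x$ or share $y$. Form a bipartite multigraph with $\omega(B_{xy})$ edges between $x$ and $y$, one for each color class of $B_{xy}$. Its maximum degree is at most $\omega(I)$. By König's theorem it has a proper edge coloring with $\omega(I)$ colors, which can be found in polynomial time. This is a proper coloring of $I$. ∎

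## 5 Hardness Side

A *fact-wise reduction* [13] from one schema to another is an injective, polynomial-time map on facts that preserves both conflicts and their absence. It therefore preserves $\chi$ and $\omega$. The hardness proofs of [14, 15] show that every non-simplifiable schema is the target of a fact-wise reduction from a schema in Table 1.

These four schemas suffice for part (4) of Theorem 4. They cannot give exponents above 2, so for parts (2) and (3) we use a direct construction.

### 5.1 Hard Schemas

**Lemma 8.** *For each schema in Table 1, deciding whether $\chi(I)\le3$ is NP-hard, and some instance has $\omega(I)=3<\chi(I)$.*

*Proof.* For the first three schemas we reduce from 3-colorability of a graph $G$. Create one fact for each vertex $v$ and incident edge $e$. Create also two facts for each vertex $v$, using fresh constants $v_1,v_2$:

| Schema | Fact for $v\in e$ | Facts for $v$, with $i=1,2$ |
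|---|---|---|
| $\Delta_{\rm 2fd}$ | $(e,0,v)$ | $(v_i,i,v)$ |
| $\Delta_{\rm rl}$ | $(e,v,0)$ | $(v_i,v,i)$ |
| $\Delta_{\rm 2r}$ | $(e,v,v)$ | $(v_i,v,v_i)$ |

The two facts for $v$ conflict with each other and with all incidence facts of $v$. The only other conflicts are between the two incidence facts of an edge. With three colors, all incidence facts of $v$ must share a color. So $\chi(I)\le3$ if and only if $G$ is 3-colorable. Taking $G=K_4$ gives $\omega(I)=3<\chi(I)$.

For $\Delta_{\rm tr}$ we reduce from 3-edge-colorability of cubic graphs [12]. Here two facts conflict when they differ in exactly one attribute. For each edge $e=uv$, take fresh constants $e_1,e_2$. Create the facts $(u,u,e)$ and $(v,v,e)$, and the eight facts $(a,b,e)$ with

$$(a,b)\in\{u,e_1,e_2\}\times\{v,e_1,e_2\},\qquad(a,b)\ne(u,v).$$

View $a$ as a row and $b$ as a column. Suppose that $(u,u,e)$ has color $\kappa$ in a proper 3-coloring. Columns $e_1$ and $e_2$ each contain $\kappa$, and not in row $u$. So these two occurrences use up rows $e_1$ and $e_2$, and column $v$ forces $(v,v,e)$ to have color $\kappa$. Conversely, any common color of $(u,u,e)$ and $(v,v,e)$ extends to the eight facts by a Latin square of order 3.

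The only conflicts between the facts of different edges are among the three facts $(v,v,e)$ of a vertex $v$. So $\chi(I)\le3$ if and only if the graph is 3-edge-colorable. The Petersen graph gives $\omega(I)=3<\chi(I)$. ∎

### 5.2 Reductions from Hypergraphs

A *$d$-graph* $H=(Z,\mu,\mathcal E,\nu)$ consists of a finite vertex set $Z$, a family $\mathcal E$ of $d$-element subsets called edges, and rational probability distributions $\mu$ on $Z$ and $\nu$ on $\mathcal E$.

- $H$ is *$w$-colorable* if its vertices can be colored with $w$ colors so that no color repeats within an edge.
- $H$ is *$(\varepsilon,\delta)$-rich* if every vertex set of $\mu$-measure at least $\varepsilon$ contains a $\nu$-random edge with probability at least $\delta$.

The complete $d$-graph on $n\ge d/\varepsilon$ vertices, with uniform distributions, is $(\varepsilon,1/\binom nd)$-rich.

We need a way of choosing an edge from $y_1,\dots,y_i$ that looks random to tests which each miss one coordinate. We use the method of Babai, Nisan and Szegedy [2]. A set $Q\subseteq\mathbb F^{s-1}$ is an *$i$-cylinder intersection* if $Q=Q_1\cap\dots\cap Q_i$, where membership in $Q_l$ does not depend on $y_l$.

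**Lemma 9.** *Fix $s$. Given $\eta>0$, one can choose a finite field $\mathbb F$ of size polynomial in $1/\eta$ with the following property. For every $1\le i<s$ and every $d$-graph, there is a polynomial-time computable map $L:\mathbb F^{s-1}\to\mathcal E$, depending only on $y_1,\dots,y_i$, such that for every $i$-cylinder intersection $Q$ and every edge $e$,*

$$\Pr_y[y\in Q,\ L(y)=e]\ge\nu(e)\Pr_y[y\in Q]-\eta .$$

*Proof.* Let $b$ be least with $2^{-b}\le\eta/2$, and let $\mathbb F=\mathrm{GF}(2^n)$ with $n\ge b$. Let $\theta:\mathbb F\to\{0,1\}^b$ be a linear surjection. Assign the strings of $\{0,1\}^b$ to edges so that each $e$ gets at least $\lfloor\nu(e)2^b\rfloor$ of them. Let $L(y)$ be the edge assigned to $\theta(y_1\cdots y_i)$.

Let $\psi$ be a nontrivial additive character of $\mathbb F$. Fix the coordinates after $y_i$, and apply the Cauchy–Schwarz inequality once for each of $y_1,\dots,y_i$, as in [2, 17]. Each application removes one $Q_l$, and we obtain

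$$\big|\mathbb E_y\,\mathbf 1_Q(y)\,\psi(y_1\cdots y_i)\big|^{2^i}\le\mathbb E_{y,y'}\,\psi\Big(\prod_{l\le i}(y_l+y_l')\Big)\le\frac{s}{2^n}.$$

By Fourier inversion, for every string $a$, the probability that $y\in Q$ and $\theta(y_1\cdots y_i)=a$ is within $(s/2^n)^{2^{-s}}$ of $2^{-b}\Pr[y\in Q]$. Choose $n$ least with $2^n\ge s(2^{b+1}/\eta)^{2^s}$, and sum over the strings assigned to $e$. ∎

Fix a schema of width $s\ge1$ and an integer $d\ge2$, and put $r=d^s-1$. Given positive rationals $\delta_2,\dots,\delta_s$, define

$$\pi_1=1,\qquad\varepsilon_{i+1}=\frac{\pi_i}{2^{ri+1}d^i},\qquad\pi_{i+1}=\frac{\delta_{i+1}\pi_i}{4}.\tag{1}$$

Note that $\varepsilon_j$ depends only on $\delta_2,\dots,\delta_{j-1}$.

**Lemma 10.** *For fixed $\delta_2,\dots,\delta_s$, one can construct in polynomial time, from $d$-graphs $H_2,\dots,H_s$, an instance $I$ with the following properties.*

1. *$\omega(I)=d$.*
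2. *If $w\ge d$ and every $H_j$ is $w$-colorable, then $\chi(I)\le w$.*
3. *If every $H_j$ is $(\varepsilon_j,\delta_j)$-rich, then $\chi(I)\ge d^s$.*

*Proof.* Write $H_j=(Z_j,\mu_j,\mathcal E_j,\nu_j)$, and let $H_1$ consist of the single edge $Z_1=[d]$. Choose $\eta$, inverse polynomial in the input size, so that

$$\eta\cdot2^{ri}\,|\mathcal E_{i+1}|\,|Z_1|\cdots|Z_i|\le\pi_{i+1}\qquad\text{for all }1\le i<s.\tag{2}$$

Let $L_1(y)=[d]$. For $1\le i<s$, let $L_{i+1}:\mathbb F^{s-1}\to\mathcal E_{i+1}$ be the map of Lemma 9, which depends only on $y_1,\dots,y_i$.

Consider pairs $(y,z)$ with $y\in\mathbb F^{s-1}$ and $z\in Z_1\times\dots\times Z_s$. Call a pair *$i$-valid* if $z_j\in L_j(y)$ for all $j\le i$. Call it a *point* if it is $s$-valid. Write $y\equiv_ly'$ if $y$ and $y'$ agree outside coordinate $l$. For $l=s$ this means $y=y'$.

**The instance.** Let $P_1,\dots,P_s$ witness the width, and put $C_i=P_i^+$. Number the sets so that $|C_1|\le\dots\le|C_s|$. The closures are distinct, so $C_i\not\subseteq C_l$ for $l<i$, and hence $P_i\not\subseteq C_l$ for $l<i$.

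For each point $(y,z)$, the instance $I$ has a fact whose value at attribute $A$ is

$$\big\langle\,(y_l)_{l<s,\ A\notin C_l},\ \ (z_l)_{l\le s,\ A\notin P_l}\,\big\rangle .$$

None of the sets $P_l$, and none of the sets $C_l$ with $l<s$, equals $U$. So distinct points give distinct facts, and we identify them. The agree set of $(y,z)$ and $(y',z')$ is

$$\bigcap_{l:\ y_l\ne y'_l}C_l\ \cap\bigcap_{l:\ z_l\ne z_l'}P_l .$$

This has two consequences.

**(a)** If two points conflict, then $z$ and $z'$ differ in exactly one coordinate $i$, and $L_i(y)=L_i(y')$. Indeed, by Lemma 1 the agree set is $P_i$ for some $i$ with $z_i\ne z_i'$. Since $P_i\not\subseteq P_l$ for $l\ne i$, no other coordinate of $z$ differs. Since $P_i\not\subseteq C_l$ for $l<i$, we have $y_l=y_l'$ for $l<i$.

**(b)** If $z$ and $z'$ differ exactly in coordinate $i$ and $y\equiv_iy'$, then the two points conflict, because their agree set is $P_i$.

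**Properties 1 and 2.** In a set of pairwise-conflicting points, any two vectors $z$ differ in exactly one coordinate. This must be the same coordinate $i$ for all pairs. By (a), the values $z_i$ are distinct members of one edge, so there are at most $d$ points. By (b), varying $z_1$ alone gives $d$ pairwise-conflicting points.

If $\sigma_j$ is a $w$-coloring of $H_j$ for each $j\in[s]$, then (a) shows that $\sum_j\sigma_j(z_j)\bmod w$ is a proper coloring of $I$.

**Property 3.** Suppose that $c$ is a proper coloring with colors in $[r]$. For every pair $(y,z)$, define

$$\Phi_l(y,z)=\{c(y',z):y'\equiv_ly\text{ and }(y',z)\text{ is a point}\},\qquad\Psi_i=\Phi_1\cap\dots\cap\Phi_i .$$

For $l<s$, the set $\Phi_l(y,z)$ does not depend on $y_l$. By (b),

$$\Phi_l(y,z)\cap\Phi_l(y,z')=\emptyset\quad\text{whenever $z$ and $z'$ differ exactly in coordinate }l.\tag{3}$$

Call $(y,z)$ *$i$-good* if it is $i$-valid and $|\Psi_i(y,z)|\le r/d^i$. For a point, $\Psi_s(y,z)$ contains $c(y,z)$, whereas $r/d^s<1$. So there is no $s$-good pair. Let

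$$p_i=\mathbb E\ \#\{(z_1,\dots,z_i):(y,z)\text{ is $i$-good}\},$$

where $y$ is uniform and the $z_j$ with $j>i$ are drawn independently from $\mu_j$. We reach a contradiction by proving $p_i\ge\pi_i>0$ for all $i\le s$.

For $i=1$, the $d$ sets $\Phi_1(y,z)$ obtained by varying $z_1$ are disjoint by (3). One of them has size at most $r/d$, so $p_1\ge1$.

Now assume $p_i\ge\pi_i$ with $i<s$. Let $z^-$ denote $z$ without coordinate $i+1$. Call $(y,z^-)$ *heavy* if the set of $z_{i+1}$ that make $(y,z)$ $i$-good has measure at least $\pi_i/(2d^i)$. For each $y$, exactly $d^i$ prefixes $(z_1,\dots,z_i)$ are $i$-valid. So the non-heavy prefixes contribute at most $\pi_i/2$ to $p_i$, and the expected number of heavy prefixes is at least $\pi_i/2$.

Let $T=(T_1,\dots,T_i)$ range over the tuples of subsets of $[r]$ with $|T_1\cap\dots\cap T_i|\le r/d^i$. There are at most $2^{ri}$ such tuples. For $e\in\mathcal E_{i+1}$, define

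$$Q(z^-,e,T)=\{y:(y,z^-)\text{ is $i$-valid, and }\Phi_l(y,z)=T_l\text{ for all }l\le i\text{ and all }z_{i+1}\in e\}.$$

This is an $i$-cylinder intersection, because $i$-validity does not depend on $y_i$ and $\Phi_l$ does not depend on $y_l$.

If $(y,z^-)$ is heavy, then for some $T$ the set of $z_{i+1}$ with $(\Phi_1,\dots,\Phi_i)=T$ has measure at least $\varepsilon_{i+1}$. By richness, this set contains a random edge with probability at least $\delta_{i+1}$. Hence

$$\mathbb E_{z_{i+2},\dots,z_s}\sum_{z_1,\dots,z_i}\ \sum_{e,T}\nu_{i+1}(e)\Pr_y[y\in Q(z^-,e,T)]\ \ge\ \frac{\delta_{i+1}\pi_i}2=2\pi_{i+1}.$$

Apply Lemma 9 to each term, and bound the total error by (2). This gives

$$\mathbb E_{z_{i+2},\dots,z_s}\sum_{z_1,\dots,z_i}\ \sum_{e,T}\Pr_y[y\in Q(z^-,e,T),\ L_{i+1}(y)=e]\ \ge\ \pi_{i+1}.$$

For fixed $z^-$, the events in the inner sum are disjoint. When one of them occurs, $\Psi_i(y,z)$ is the same set, of size at most $r/d^i$, for all $d$ choices of $z_{i+1}\in L_{i+1}(y)$. By (3), the $d$ corresponding sets $\Psi_{i+1}(y,z)$ are disjoint subsets of it. So one of these choices makes $(y,z)$ $(i+1)$-good. Thus $p_{i+1}\ge\pi_{i+1}$. ∎

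### 5.3 Hard Hypergraphs

A *4-to-1 game* is a distribution over constraints $(u,v,\phi)$, where $u$ and $v$ come from two disjoint sets of variables and $\phi:[n]\to[R]$ has fibers of size at most 4. A labeling $\ell$ satisfies the constraint if $\phi(\ell(v))=\ell(u)$. The *value* of the game is the maximum probability of satisfying a random constraint. We use two results.

**Theorem A** ([6, Theorem 1.6]). *For every $\zeta>0$ there are constants $n,R$ for which it is NP-hard to distinguish 4-to-1 games of value 1 from those of value at most $\zeta$.*

The 2-to-1 theorem announced in [16] would serve equally well.

For a function $g$ on a uniform product space, $\mathrm{Inf}_i^{\le k}(g)$ denotes the degree-$k$ influence of coordinate $i$ [5, Definition 2.5]. It is convex in $g$. For $[0,1]$-valued $g$, each influence is at most 1 and their sum is at most $k$.

**Theorem B** (a special case of [5, Theorem 3.1]). *Let $T$ be a symmetric Markov operator on a finite set $\Omega$ whose eigenvalues, apart from one eigenvalue 1, have absolute value less than 1. For every $\varepsilon>0$ there are $\xi,\tau>0$ and $k$ such that the following holds for all $R$. If $g:\Omega^R\to[0,1]$ has mean at least $\varepsilon/2$ and $\mathrm{Inf}_i^{\le k}(g)<\tau$ for all $i$, then $\langle g,T^{\otimes R}g\rangle\ge\xi$.*

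The next lemma uses the reduction of Dinur, Mossel and Regev [5]; see also [9]. They remark that their soundness analysis extends to almost independent sets. We need that stronger form, so we give the proof.

**Lemma 11.** *For every $\varepsilon>0$ there is $\delta>0$ such that it is NP-hard to distinguish 9-colorable 2-graphs from $(\varepsilon,\delta)$-rich ones.*

*Proof.* Let $\Omega=[9]^4$. Draw two independent uniform elements of $\Omega$ and keep only their equality patterns. Give the resulting blocks, at most eight in total, distinct random colors from $[9]$. This yields a symmetric distribution on $\Omega^2$ with uniform marginals, supported on all pairs that have no color in common.

Let $T$ be its Markov operator. Every element of $\Omega$ is adjacent to a constant tuple, and the nine constant tuples are pairwise adjacent. So the support is connected and not bipartite, and Theorem B supplies $\xi,\tau,k$. Take a game from Theorem A with $\zeta<\varepsilon\tau^2/(256k)$.

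For each constraint $e=(u,v,\phi)$, fix an injection $\iota_e:[n]\to[R]\times[4]$ whose first component is $\phi$. Then each $a\in\Omega^R$ defines a vector $a\circ\iota_e\in[9]^n$.

The vertices of our graph are the pairs $(v,x)$ with $x\in[9]^n$. Under $\mu$, the variable $v$ comes from a random constraint and $x$ is uniform. To draw an edge, take $u$ from a random constraint. Given $u$, draw two independent constraints $e=(u,v,\phi)$ and $e'=(u,v',\phi')$. Draw $(a,a')$ according to $T^{\otimes R}$, and join $(v,a\circ\iota_e)$ to $(v',a'\circ\iota_{e'})$.

If $\ell$ satisfies all constraints, then coloring $(v,x)$ by $x_{\ell(v)}$ is proper. In particular, a loop can arise only from a game of value less than 1. If one arises, we output a fixed complete graph on at least $2/\varepsilon$ vertices instead.

Suppose now that a vertex set $S$ has $\mu(S)\ge\varepsilon$ and contains a random edge with probability less than $\xi\varepsilon/4$. Put $h_v(x)=\mathbf 1_S(v,x)$ and $g_u(a)=\mathbb E_{e\mid u}\,h_v(a\circ\iota_e)$. The probability in question is $\mathbb E_u\langle g_u,T^{\otimes R}g_u\rangle$. With probability at least $\varepsilon/4$ over $u$, the mean of $g_u$ is at least $\varepsilon/2$ and $\langle g_u,T^{\otimes R}g_u\rangle<\xi$. Each such $u$ has a coordinate $i$ with $\mathrm{Inf}_i^{\le k}(g_u)\ge\tau$, and we label $u$ by $i$.

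By convexity, with probability at least $\tau/2$ over $e$ given $u$, the function $a\mapsto h_v(a\circ\iota_e)$ has degree-$k$ influence at least $\tau/2$ at $i$. This influence is at most $\sum_{l\in\phi^{-1}(i)}\mathrm{Inf}_l^{\le4k}(h_v)$. So some $l\in\phi^{-1}(i)$ has $\mathrm{Inf}_l^{\le4k}(h_v)\ge\tau/8$.

Each $v$ has at most $32k/\tau$ labels with influence this large, and we give it a random one. The expected value of the labeling is at least $\frac\varepsilon4\cdot\frac\tau2\cdot\frac{\tau}{32k}>\zeta$. Hence games of value at most $\zeta$ yield $(\varepsilon,\delta)$-rich graphs, where $\delta$ is the smaller of $\xi\varepsilon/4$ and the constant for the fixed complete graph. ∎

We pass from graphs to $d$-graphs using the parity-check matrix of a Hamming code, which keeps the number of colors linear in $d$.

**Lemma 12.** *For every $d\ge2$ and $\varepsilon>0$ there is $\delta>0$ such that it is NP-hard to distinguish $72d$-colorable $d$-graphs from $(\varepsilon,\delta)$-rich ones.*

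*Proof.* From one SAT formula, Lemma 11 produces 2-graphs $G_1,\dots,G_d$, with parameters that we may choose separately. Give the product of their vertex sets the product measure. A *random box* is a product $e_1\times\dots\times e_d$ of independent random edges.

We claim that the parameters can be chosen so that, for unsatisfiable formulas, every set $S$ of measure at least $\varepsilon$ contains a random box with probability bounded below by a positive constant. We use induction on $d$, the case $d=1$ being Lemma 11.

Let $G_1$ be $(\varepsilon/2,\delta_1)$-rich, and write $v'$ for the last $d-1$ coordinates. With probability at least $\varepsilon/2$ over $v'$, the fiber of $S$ at $v'$ has measure at least $\varepsilon/2$. Hence $\Pr[e_1\times\{v'\}\subseteq S]\ge\varepsilon'$, where $\varepsilon'=\varepsilon\delta_1/2$. So with probability at least $\varepsilon'/2$ over $e_1$, the set of $v'$ with $e_1\times\{v'\}\subseteq S$ has measure at least $\varepsilon'/2$. Applying the induction hypothesis with parameter $\varepsilon'/2$ proves the claim.

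Orient all edges arbitrarily. For a box with $e_l=(u_l,v_l)$, form a hyperedge from the $d$ vectors obtained from $(u_1,\dots,u_d)$ by replacing a single $u_l$ with $v_l$. This hyperedge lies inside the box, so the resulting $d$-graph is rich when the formula is unsatisfiable.

If the formula is satisfiable, each $G_l$ has a proper coloring $\sigma_l$ with colors in $\mathrm{GF}(9)$. Let $t$ be least with $(9^t-1)/8\ge d$, so that $9^t\le72d$. Choose pairwise linearly independent vectors $b_1,\dots,b_d\in\mathrm{GF}(9)^t$, and color $(x_1,\dots,x_d)$ by $\sum_l\sigma_l(x_l)b_l$. The colors of two vertices of a hyperedge differ by $\kappa b_l-\kappa'b_{l'}$ with $l\ne l'$ and $\kappa,\kappa'\ne0$. This vector is nonzero. ∎

## 6 The Size of a Cardinality Repair

We now compare a cover with a single C-repair. Define

$$\lambda_\Delta(w)=\sup\{|I|/\alpha(I):\omega(I)\le w\}.$$

Theorem 4 gives $\lambda_\Delta(w)\le Kw^s$. We do not determine the exponent of $\lambda_\Delta$ for every schema. We determine it for one family of schemas, and this rules out a computable description like the width.

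Let $\Gamma$ be a list of $m\ge2$ nontrivial FDs $X_j\to B_j$ over $k$ attributes, each with a single attribute on the right. Let $g(q)$ be the size of a C-repair of the full instance $[q]^k$ under $\Gamma$. The function $g$ is nondecreasing, and taking products of consistent instances gives $g(qq')\ge g(q)g(q')$. Hence $\log_qg(q)$ converges to its supremum, which is the *guessing number* of $\Gamma$ in the sense of Riis [18]. Put

$$\beta(\Gamma)=k-\sup_{q\ge2}\log_qg(q).$$

Let $\Gamma^*=\{E_jX_j\to B_j:j\in[m]\}$, where $E_1,\dots,E_m$ are new attributes. Its pseudo-closed sets are the sets $E_jX_j$, so its width is $m$.

**Theorem 13.** *We have $\lambda_{\Gamma^*}(w)=w^{\beta(\Gamma)+o(1)}$. Moreover, no algorithm decides, given a schema $\Delta$ and an integer $b$, whether $\lambda_\Delta(w)\le w^{b+o(1)}$.*

For example, let $\Gamma$ consist of the FDs $A_{i-1}A_{i+1}\to A_i$, with indices modulo 5. Its guessing number is $5/2$ [18]. In the worst case, an instance of $\Gamma^*$ needs $w^5$ repairs to be covered, while a C-repair keeps a fraction $w^{-5/2+o(1)}$ of the facts.

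*Proof.* **Upper bound.** Let $\omega(I)\le w$, put $q=2mw$, and fix a $\Gamma$-consistent set $S\subseteq[q]^k$ of size $g(q)$. Hash every value of each of the $k$ original attributes independently and uniformly to $[q]$. Keep a fact $f$ if both of the following hold:

- Its vector of hashes lies in $S$.
- For each $j$, no other $B_j$-value that occurs with $f[E_jX_j]$ has the same hash as $f[B_j]$.

Two kept facts that agree on $E_jX_j$ have the same hash at $B_j$, and so they agree on $B_j$. Thus the kept facts are consistent. For each $j$ there are fewer than $w$ competing values, so $f$ is kept with probability at least $g(q)/(2q^k)$. Hence $\lambda_{\Gamma^*}(w)\le2q^k/g(q)=w^{\beta(\Gamma)+o(1)}$.

**Lower bound.** Let $w\ge m^2$, and let $p>m$ be prime. For each $(x,y)\in\mathrm{GF}(p)^2$, create a fact with $E_j=x+jy$ for all $j$, and with an independent uniform element of $[w]^k$ on the original attributes.

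Two facts agree on at most one $E_j$, and conflicting facts agree on exactly one. Consider a set of pairwise-conflicting facts. If they all agree on some $E_j$, their $B_j$-values are distinct, so there are at most $w$ of them. Otherwise, fix a member $f$. For each $j$, some member $f'$ disagrees with $f$ on $E_j$. The members that agree with $f$ on $E_j$ meet $f'$ in distinct attributes $E_l$, so there are at most $m$ of them. The set therefore has at most $m^2$ members. Thus $\omega(I)\le w$.

Every consistent subset obeys a *strategy*: a list of functions, one for each $j$, that gives $B_j$ from $E_jX_j$. There are at most $w^{mpw^k}$ strategies. Fix a strategy and a pair $(x,y)$. The vectors of $[w]^k$ that obey the strategy at $(x,y)$ form a $\Gamma$-consistent set, so this fact obeys it with probability at most $g(w)/w^k$.

By Hoeffding's inequality, more than $(g(w)/w^k+\varepsilon)p^2$ facts obey the strategy with probability at most $e^{-2\varepsilon^2p^2}$. For large $p$, a union bound covers all strategies. Letting $\varepsilon\to0$ gives $\lambda_{\Gamma^*}(w)\ge w^k/g(w)\ge w^{\beta(\Gamma)}$.

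**Undecidability.** A matroid is *almost entropic* if its rank function lies in the closed convex cone generated by joint entropy functions, or equivalently, is a limit of such functions. Yashfe [20] proved that this property is undecidable for finite matroids. We use the known passage from matroids to coding problems [3, 7], and include the details.

Take a matroid on $k$ attributes with rank function $\mathrm{rk}$ and rank $\rho$. Let $\Gamma$ list all FDs $X\to B$ with $B\notin X$ and $\mathrm{rk}(XB)=\mathrm{rk}(X)$. Free matroids are entropic, so we may assume that the list is nonempty, and we repeat an FD if necessary to get $m\ge2$. We claim that $\beta(\Gamma)\le k-\rho$ if and only if the matroid is almost entropic.

Suppose that $\beta(\Gamma)\le k-\rho$. For each $\varepsilon>0$ there are $q$ and a consistent $S\subseteq[q]^k$ with $|S|\ge q^{\rho-\varepsilon}$. Let $h(X)$ be the entropy, in base $q$, of $f[X]$ for uniform $f\in S$. A basis of $X$ determines $X$, so $h(X)\le\mathrm{rk}(X)$. Extending it to a basis of the matroid gives $\rho-\varepsilon\le h(X)+\rho-\mathrm{rk}(X)$. So $h$ is within $\varepsilon$ of $\mathrm{rk}$, and the matroid is almost entropic.

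Conversely, take random variables whose entropy function is within $\varepsilon$ of $\mathrm{rk}$. For large $n$, their jointly typical sequences of length $n$ form an instance with the following properties:

- It has at least $2^{n(\rho-2\varepsilon)}$ facts.
- Each attribute takes at most $2^{n(1+2\varepsilon)}$ values.
- Each $X_j$-value occurs with at most $2^{3\varepsilon n}$ values of $B_j$.

Number the $B_j$-values that occur with each $X_j$-value. Facts that receive the same $m$ numbers form a consistent set, so some consistent subset has at least $2^{n(\rho-2\varepsilon-3m\varepsilon)}$ facts. Letting $\varepsilon\to0$ gives $\beta(\Gamma)\le k-\rho$.

An algorithm for the stated problem, applied to $\Delta=\Gamma^*$ and $b=k-\rho$, would therefore contradict Yashfe's theorem. ∎

## 7 Proof of Main Result

We now combine the lemmas to prove Theorem 4.

**Part (1).** By Lemma 5, $\mathsf{FindCover}$ returns a repair cover. Since $M(f[C])\le q_CN\cdot D(f[C])$, Lemma 6 shows that the color of each fact $f$ is less than

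$$\prod_CM(f[C])\le K\,\omega(I)^s,\qquad\text{where }K=\prod_C(q_CN).$$

All the numbers $V_\gamma(v)$, $W_\gamma(p)$ and $D(v)$ are at most $|I|$, so the algorithm runs in polynomial time.

Suppose that no two pseudo-closed sets have the same closure. Then Dilworth's theorem splits all pseudo-closed sets into $s$ chains. The FDs $P\to P^+$ of one chain form a simplifiable schema [15, Corollary 3.6], and each of its conflicts is a conflict of $\Delta$. Lemma 7 colors $I$ properly for this schema with at most $\omega(I)$ colors. By Lemma 1, the product of the $s$ colorings is proper for $\Delta$.

**Part (2).** For $j=2,\dots,s$ in turn, compute $\varepsilon_j$ from (1). Let $H_j$ be a complete $d$-graph on at least $d/\varepsilon_j$ vertices, and let $\delta_j=1/|\mathcal E_j|$. Then apply Lemma 10.

**Part (3).** For $j=2,\dots,s$ in turn, compute $\varepsilon_j$ from (1), and take a rational $\delta_j$ from Lemma 12. Given a SAT formula, produce $H_2,\dots,H_s$ by the corresponding reductions, and apply Lemma 10. If the formula is satisfiable, then $\chi(I)\le72d$. Otherwise, $\chi(I)\ge d^s$.

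**Part (4).** The simplifiable case is Lemma 7. In the remaining case, there is a fact-wise reduction from a schema in Table 1, and it carries both conclusions of Lemma 8 over to $\Delta$. Membership in NP is immediate. ∎
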